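# Rare Events in Finitely Many Steps: Uniform Relative Accuracy of α-Stable Generative Models

Claude

*Autonomous unpublished manuscript*

*Preprint, January 2027*

**Abstract.** Generative models driven by $\alpha$-stable noise are designed to capture rare modes and extreme events. Their finite-step guarantees, however, are additive, and say nothing about events less likely than the error bound. We study relative error instead. We first show that the standard stable sampler, run with the exact score, loses a mode of weight $w$ unless it takes $w^{-\Omega(1)}$ steps, whereas DDPM keeps it with $O(\log^3(1/w))$ steps. We then retain the stable forward process and replace the reverse dynamics by a truncated flow with killing. Its two fields are learned by denoising regression. They are bounded and Lipschitz with constants independent of the data, which no light-tailed radially decreasing noise permits. The resulting sampler converges for every target, without moment or smoothness assumptions, at a cost polynomial in the dimension and polylogarithmic in the accuracy and the range of noise levels. If the target tails are no heavier than those of the noise, every event of the early-stopped law has relative error at most $\delta$, at a cost independent of its probability. When the tail indices match, the same holds for the data law itself.

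**Keywords** Score-based generative models · $\alpha$-stable Lévy processes · Rare events · Relative error · Non-asymptotic convergence

## 1 INTRODUCTION

Lévy–Itô models replace the Brownian noise of a score-based model by an $\alpha$-stable process (Yoon et al., 2023; Popov et al., 2025). They and their discrete counterparts (Shariatian et al., 2025) have been reported to cover rare modes better and to need fewer steps. Cherkaoui et al. (2026) question these benefits on statistical grounds.

Hammani and Boyer (2026) prove Wasserstein bounds for the discretized stable sampler when the target is compactly supported or has tail index $\nu\ge1+\alpha$. They also show that the continuous dynamics has the right extreme-quantile scaling when $\nu=\alpha$. No target is covered by both results. The obstacle is the Lipschitz modulus of the denoiser, which can be infinite for $\alpha\le\nu<1+\alpha$. They ask whether stable noise improves finite-step sampling, and whether tail guarantees extend to learned scores.

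For Brownian models, additive accuracy $\delta$ is attainable with $\mathrm{polylog}(1/\delta)$ score evaluations (Gatmiry et al., 2026; Chen et al., 2026; see also arXiv:2612.31494). Regularity holds for arbitrary targets with high probability along exact trajectories (arXiv:2612.37978). With Student-$t$ noise, Lipschitz velocities are known under decay assumptions on the target (Guan et al., 2025).

A guarantee for all rare events requires more: the ratio of the generated density to the target density must be close to one everywhere. Such bounds exist for log-concave sampling (Mangoubi and Vishnoi, 2022). We know of none for a diffusion-type sampler on general data.

**Contributions.**

- The standard stable sampler is exponentially worse than DDPM at retaining a rare mode (Theorem 1 and Proposition 7).
- The stable marginals can be reversed by a flow with killing whose fields are bounded and Lipschitz uniformly over all targets (Theorem 3). Polynomial noise tails are necessary for this (Proposition 6).
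- Our main result, Theorem 4, gives a sampler with uniform relative error and a fixed cost per run, polylogarithmic in the accuracy. It allows learned fields. For $\nu=\alpha$, it yields global convergence and correct tails together (Corollary 5).

Several tools are borrowed. Killing and birth–death terms appear in Lu et al. (2019), Liu et al. (2023) and Skreta et al. (2025). Alternating a flow with re-noising is the idea of restart sampling (Xu et al., 2023). Our ODE solver is the collocation method of Lee et al. (2018), applied to diffusions by Gatmiry et al. (2026). Log-Lipschitz noise turns position errors into density ratios as in the Laplace mechanism (Dwork et al., 2006). The new ingredients are the truncation itself and a posterior bound valid at every point for every target.

All proofs are in the appendices.

## 2 α-STABLE DYNAMICS

### 2.1 Forward and Backward Dynamics

Fix $\alpha\in(1,2)$. Unless stated otherwise, $c,C>0$ depend only on $\alpha$. Let $Z\in\mathbb R^d$ have characteristic function $e^{-\|\xi\|^\alpha}$. Write $\varphi_\sigma$ for the density of $\sigma Z$, and $\varphi=\varphi_1$.

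The scale-preserving forward process with schedule $\beta$ has marginals $a(t)X_0+\gamma(t)Z$. Here $X_0\sim\pi$ is the data, $a(t)^\alpha=e^{-\int_0^t\beta}$ and $\gamma^\alpha=1-a^\alpha$. We divide by $a(t)$ and index time by the noise level $\sigma=\gamma/a$. The marginal and the denoiser become
$$p_\sigma=\pi*\varphi_\sigma,\qquad m_\sigma(x)=\mathbb E[X_0\mid X_0+\sigma Z=x].$$

The standard sampler is the exponential integrator (EI) of Hammani and Boyer (2026) for the reverse SDE of Popov et al. (2025), with noise parameter $\eta>0$. It starts from the stationary law. With the exact score, on a grid $\sigma_0>\dots>\sigma_N$, it reads
$$Y_{k+1}=(1-b_k)Y_k+b_k'\,m_{\sigma_k}(Y_k)+s_k\xi_k, \tag{2.1}$$
where the $\xi_k$ are independent copies of $Z$. The coefficients are given in Appendix A.

### 2.2 Loss of Rare Modes

In dimension one, consider $\pi^w=(1-w)\delta_0+w\delta_1$. For any sampler, let $\widehat w$ be the probability that its output exceeds $1/3$. This is the generated weight of the rare mode.

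**Theorem 1 (The EI sampler loses rare modes).** *There are $h_0,C>0$, depending only on $(\alpha,\eta)$, with the following property. Let $w\in(0,1/2]$, and take any grid with*
$$\sigma_0\ge1,\qquad \sigma_N^\alpha\le w^{5/4},\qquad \max_k\log(\sigma_k/\sigma_{k+1})\le h_0 .$$
*Then the EI sampler with the exact score of $\pi^w$ satisfies $\widehat w\le CN^2w^{5/4}$. In particular, $\widehat w\ge w/2$ requires $N\ge (2C)^{-1/2}w^{-1/8}$.*

The grid may depend on $w$. The failure comes from the far field of the main mode, whose mass returns to the origin at a speed of order one. In continuous time, the rare mode fills by trapping part of this current in a very narrow region. A discrete step usually jumps over that region.

## 3 A KILLED STABLE FLOW

We therefore transport only the bulk of the noise, and remove the far field by killing.

### 3.1 Truncated Tweedie Formula

Write $Z=e^{A}G$, where $G$ is standard Gaussian, $e^{2A}=2S$, and $S$ is independent of $G$ with $\mathbb Ee^{-vS}=e^{-v^{\alpha/2}}$. Let $f$ and $F$ be the density and distribution function of $A$.

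Fix $0<\kappa\le\kappa_0$, where $\kappa_0\le1/4$ depends only on $\alpha$. Let $a_\kappa$ be the smallest solution of $f=\kappa F$, and set
$$\chi(a)=\Big(1-\kappa\frac{F(a)}{f(a)}\Big)\mathbf 1_{a<a_\kappa},\qquad g(a)=\Big(\kappa-\frac{f'(a)}{f(a)}\Big)\mathbf 1_{a\ge a_\kappa}.$$
Appendix B.1 shows that $0\le\chi\le1$, $0\le g\le3$ and $e^{a_\kappa}\le C\kappa^{-1/\alpha}$. Define the *velocity* and the *killing rate* by
$$V_\sigma(x)=\mathbb E[Z\chi(A)\mid X_0+\sigma Z=x],\qquad K_\sigma(x)=\mathbb E[g(A)\mid X_0+\sigma Z=x].$$

Both fields minimize least-squares denoising losses. The regression targets have Gaussian tails, since $\|Z\chi(A)\|\le e^{a_\kappa}\|G\|$. Formally setting $\kappa=0$ gives $K=0$ and $\sigma V_\sigma(x)=x-m_\sigma(x)$, the usual probability flow.

**Proposition 2 (Marginally exact killed flow).** *For every probability measure $\pi$,*
$$\sigma\partial_\sigma p_\sigma+\operatorname{div}(\sigma V_\sigma\,p_\sigma)=(K_\sigma-\kappa)\,p_\sigma. \tag{3.1}$$
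*Fix $\sigma$, let $\Phi_\theta(x)=x(\theta)$ solve $x'(\theta)=-\sigma e^{-\theta}V_{\sigma e^{-\theta}}(x(\theta))$ with $x(0)=x$, and put $I_\theta(x)=\int_0^\theta K_{\sigma e^{-u}}(x(u))\,du$. Then*
$$(\Phi_\theta)_\#\big(e^{-I_\theta}p_\sigma\big)=e^{-\kappa\theta}\,p_{\sigma e^{-\theta}}. \tag{3.2}$$

Thus a particle that follows the flow and is killed at rate $K$ has the exact marginal law, given survival. Its survival probability $e^{-\kappa\theta}$ does not depend on the target.

### 3.2 Regularity

**Theorem 3 (Target-independent regularity).** *There are constants $M=C\sqrt d\,\kappa^{-1/\alpha}$ and $\Lambda=C'd^{1/2+1/\alpha}\kappa^{-1/\alpha}$, with $C,C'$ depending only on $\alpha$, such that for every $\pi$ and every $\sigma>0$,*
$$\|V_\sigma\|_\infty\le M,\qquad 0\le K_\sigma\le3,\qquad \operatorname{Lip}(V_\sigma)\le\Lambda/\sigma,\qquad\operatorname{Lip}(K_\sigma)\le\Lambda/\sigma .$$
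*Moreover, from every starting point, $x'(\theta)$ and $K_{\sigma e^{-\theta}}(x(\theta))$ extend holomorphically to $|\theta|<4/\Lambda$. There they are bounded by $2\sigma M$ and $M$, respectively.*

The reason is that stable noise attributes an unusual observation to a large scale $e^A$ rather than to a large $G$. Whatever is observed, the posterior law of $\|G\|^2$ is dominated by a chi-square law with $d+O(1)$ degrees of freedom (Lemma 8).

## 4 NON-ASYMPTOTIC RELATIVE-ERROR BOUND

### 4.1 Arbitrary Targets

**The sampler.** Choose $\delta>0$ and levels $\sigma_{\min},\sigma_{\max}$ with $L:=\log(\sigma_{\max}/\sigma_{\min})\ge1$. Set
$$\kappa=\frac{\kappa_0}{L},\quad J=\lceil4\Lambda L\rceil,\quad h=\frac LJ,\quad \sigma_i=\sigma_{\max}e^{-ih},$$
$$\mathcal B=L(d\Lambda)^{1/\alpha},\qquad n=\lceil\log_2(\mathcal BM/\delta)\rceil .$$
Let $\theta_1,\dots,\theta_n$ be the Gauss–Legendre nodes of $[0,2h]$. Let $\omega_j$ be their weights, normalized to sum to one, and $P_j$ their Lagrange polynomials. Let $\widehat V,\widehat K$ be the learned fields.

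A *run* starts from $x\sim\varphi_{\sigma_{\max}}$ and performs the following steps for $\sigma=\sigma_0,\dots,\sigma_{J-1}$.

1. **Flow.** For $y\in(\mathbb R^d)^n$, put
$$T_\theta(y)=x-\sum_{j=1}^n\Big(\int_0^\theta P_j\Big)\,\sigma e^{-\theta_j}\,\widehat V_{\sigma e^{-\theta_j}}(y_j).$$
Starting from $y=(x,\dots,x)$, apply $y\leftarrow(T_{\theta_j}(y))_{j\le n}$ a total of $n$ times.
2. **Kill.** Abort the run with probability $1-e^{-\widehat I}$, where $\widehat I=2h\sum_j\omega_j\widehat K_{\sigma e^{-\theta_j}}(y_j)$.
3. **Re-noise.** Replace $x$ by $T_{2h}(y)+sZ'$, where $Z'$ is a fresh copy of $Z$ and $s^\alpha=\sigma^\alpha(e^{-\alpha h}-e^{-2\alpha h})$.

Runs are repeated until one survives. Let $\mu$ be the density of its final point. The number of runs is independent of the output, so rare outputs cost no more than typical ones.

**Assumption 1 (Learned fields).** $\widehat V_\sigma$ and $\widehat K_\sigma\ge0$ are $(\Lambda/\sigma)$-Lipschitz.

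This is a closed convex constraint that the true fields satisfy for every target. Projecting an estimator onto it cannot increase its mean-square error.

Put $\varepsilon_\sigma^2=\|\widehat V_\sigma-V_\sigma\|^2+|\widehat K_\sigma-K_\sigma|^2$ and $\sigma_{ij}=\sigma_ie^{-\theta_j}$. The uniform and mean-square errors are
$$\mathrm{err}_\infty=\max_{i,j}\|\varepsilon_{\sigma_{ij}}\|_\infty,\qquad \mathrm{err}_2^2=\frac1J\sum_{i=0}^{J-1}\sum_{j=1}^n\omega_j\int\varepsilon_{\sigma_{ij}}^2\,p_{\sigma_{ij}} .$$

**Theorem 4 (Uniform relative error).** *Let $\pi$ be any probability measure on $\mathbb R^d$, let $0<\delta\le c$, and choose $R>0$ with $\pi(\|x\|>R)\le\delta$. Take $\sigma_{\max}\ge d^{1/\alpha}R/\delta$, and write $p=p_{\sigma_{\min}}$. Under Assumption 1, a run uses*
$$N=O\big(d^{1/2+1/\alpha}\,L^{1+1/\alpha}\log^2(dL/\delta)\big)$$
*network evaluations and survives with probability at least $3/5-C(\delta+\mathcal B\,\mathrm{err}_2)$. Moreover:*

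*(i) With no further assumption,*
$$\sup_x\log\frac{\mu(x)}{p(x)}\le C(\delta+\mathcal B\,\mathrm{err}_\infty),\qquad \mathrm{TV}(\mu,p)\le C(\delta+\mathcal B\,\mathrm{err}_2).$$

*(ii) Suppose in addition that*
$$\pi\le\delta\,\varphi_R\quad\text{as measures on }\{\|x\|>R\}. \tag{4.1}$$
*Then*
$$\sup_x\Big|\log\frac{\mu(x)}{p(x)}\Big|\le C(\delta+\mathcal B\,\mathrm{err}_\infty),$$
*and every Borel set $E$ with $p(E)>0$ satisfies*
$$\mu(E)\ge p(E)\exp\Big(-C\delta-\frac{C\mathcal B\,\mathrm{err}_2}{\sqrt{p(E)}}\Big).$$

Condition (4.1) holds for targets supported in $\bar B(0,R)$. It also holds with $R=O(\delta^{-1/\alpha})$ for any fixed target whose density is $O(\|x\|^{-d-\alpha})$ at infinity. This covers every power-law target with $\nu\ge\alpha$.

With uniformly accurate fields, no event is overweighted, whatever the target. Under (4.1), none is underweighted either, so the output remains accurate after conditioning on any event. With only mean-square accuracy, every event of probability well above $(\mathcal B\,\mathrm{err}_2)^2$ is retained. The amplification factor satisfies $\mathcal B=O(d^{5/2}L^2)$.

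Adding an independent Gaussian component to the noise lowers the factor $d^{1/2+1/\alpha}$ in $N$ to $d$ (Appendix C.4).

### 4.2 Heavy-Tailed Targets

When the tail indices match, early stopping also has small relative error.

**Corollary 5 (Index-matched targets).** *Suppose $\pi$ has a density such that $\pi/\varphi$ is bounded above and away from zero, and $\log\pi$ is uniformly continuous. For every $\delta>0$, the parameters can be chosen so that*
$$\sup_x\Big|\frac{\mu(x)}{\pi(x)}-1\Big|\le\delta$$
*whenever $\mathcal B\,\mathrm{err}_\infty\le c\min(\delta,1)$. If $\log\pi$ is Lipschitz, then $N=O(\log^{3+1/\alpha}(1/\delta))$ as $\delta\to0$, with a constant depending on $(\pi,d,\alpha)$.*

The hypothesis allows anisotropic tails. It includes Assumption 5 of Hammani and Boyer (2026) with $\nu=\alpha$, and in particular their example with a non-Lipschitz denoiser. The conclusion gives convergence in $W_q$ for every $1\le q<\alpha$. It also gives every tail probability, in every direction and at every threshold, up to a factor $1\pm\delta$.

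## 5 COMPARISON WITH BROWNIAN DYNAMICS

**Regularity.** Theorem 3 has no light-tailed analogue, for any choice of velocity and killing rate.

**Proposition 6 (Polynomial tails are necessary).** *Let $\psi$ be a smooth, positive, radially nonincreasing density, and let $u$ be a unit vector. Put $p_\sigma=\frac12(\delta_{-u}+\delta_u)*\sigma^{-d}\psi(\cdot/\sigma)$. Suppose that, for $0<\sigma\le1$,*
$$\sigma\partial_\sigma p_\sigma+\operatorname{div}(v_\sigma p_\sigma)=c_\sigma p_\sigma$$
*with fields that are $C^1$ in $(\sigma,x)$ and satisfy $\operatorname{Lip}(v_\sigma)\le\Lambda$ and $|c_\sigma|\le\Lambda$. Then*
$$\psi(ru)\ge\tfrac14\psi(u)\,r^{-d-2(d+1)\Lambda}\qquad(r\ge1).$$

**Rare modes.** In our coordinates, DDPM (Ho et al., 2020) starts from $Y_0\sim\mathcal N(0,\sigma_0^2)$ and iterates
$$Y_{k+1}=r_kY_k+(1-r_k)\,m^{(2)}_{\sigma_k}(Y_k)+\sigma_{k+1}\sqrt{1-r_k}\,G_k,\qquad r_k=\sigma_{k+1}^2/\sigma_k^2,$$
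where $m^{(2)}$ is the exact Gaussian denoiser and the $G_k$ are independent standard Gaussians.

**Proposition 7 (DDPM on $\pi^w$).**

*(i) If $w\le1/4$ and $\sigma_N\le1/5$, a geometric grid with $O(\log^2(1/w)\log(1/\sigma_N))$ steps gives $\widehat w\ge w/2$.*

*(ii) If $\sigma_N\le c$ and $N\le c/(\sigma_N\sqrt{\log(1/\sigma_N)})$, then for every grid there is a $w$ with $\widehat w\le\sigma_N^2\,w$.*

The weights in (ii) are exponentially small in $\sigma_N^{-2}$, whereas the EI sampler already fails on polynomially small weights. Table 1 summarizes the comparison.

**Table 1.** Evaluations needed for $\widehat w\ge w/2$ with exact fields and final noise level $\sigma$. The notation $\widetilde O$ hides doubly logarithmic factors.

| Sampler | One weight $w$, with $\sigma^\alpha=w^{5/4}$ | All weights at once |
|---|---|---|
| Stable EI | $\Omega(w^{-1/8})$ | $\Omega(\sigma^{-\alpha/10})$ |
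| DDPM | $O(\log^3(1/w))$ | $\Omega\big(\sigma^{-1}\log^{-1/2}(1/\sigma)\big)$ |
| Killed stable flow | $\widetilde O(\log^{1+1/\alpha}(1/w))$ | $\widetilde O(\log^{1+1/\alpha}(1/\sigma))$ |

## CONCLUSION

Stable noise makes it possible to reverse the forward marginals with the same regularity at every point and for every target. That regularity yields relative accuracy on all events at a fixed cost. The standard sampler does not benefit from it, and retains rare modes less well than DDPM.

Our sampler uses different regression targets from the fractional score. The lower bounds concern EI and DDPM, not every algorithm with access to their scores. We do not improve the dimension dependence known for additive error, and we give no finite-sample rates for learning $V$ and $K$. The optimal dependence on $d$, in both $N$ and $\mathcal B$, remains open.

# Appendix

**Notation.** We write $d_\alpha=d^{1/\alpha}$. We use the classical estimate
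$$\varphi_\sigma(x)\asymp\sigma^\alpha(\sigma+\|x\|)^{-d-\alpha},$$
whose constants depend on $(d,\alpha)$ (Blumenthal and Getoor, 1960). It enters only Appendices A and C.3 and the remark after Theorem 4.

## A Proof of Theorem 1: Loss of Rare Modes

In this appendix, constants may depend on $(\alpha,\eta)$. We may assume that $w$ is small, since otherwise the bound is trivial.

### A.1 Coefficients of the scheme

Let $t_k$ be the forward time of level $\sigma_k$. Put
$$h_k=\log\frac{\sigma_k}{\sigma_{k+1}},\quad \beta_k=\int_{t_{k+1}}^{t_k}\beta,\quad e_k=e^{-\eta\beta_k/\alpha},\quad v_k=\frac{1+\eta}{\eta}(1-e_k).$$
In the original coordinates, the EI scheme starts from $\bar X_0\sim\varphi$ and is
$$\bar X_{k+1}=e_k\bar X_k+v_k\big(\bar X_k+\alpha S^{(\alpha)}_{t_k}(\bar X_k)\big)+(1-e^{-\eta\beta_k})^{1/\alpha}\xi_k .$$
The fractional Tweedie formula reads $\alpha S_t^{(\alpha)}(x)=\gamma^{-\alpha}(a\,m_\sigma(x/a)-x)$. Hence $Y_k=\bar X_k/a(t_k)$ satisfies (2.1) with
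$$1-b_k=e^{-\beta_k/\alpha}(e_k-v_k\sigma_k^{-\alpha}),\qquad b_k'=e^{-\beta_k/\alpha}v_k(1+\sigma_k^{-\alpha}),$$
$$s_k^\alpha=(1-e^{-\eta\beta_k})(1+\sigma_{k+1}^\alpha).$$

Since $1+\sigma^\alpha=e^{\int_0^t\beta}$, we have $(1-e^{-\beta_k})(1+\sigma_k^{-\alpha})=1-e^{-\alpha h_k}$. It follows that $\beta_k\le\alpha h_k$, that $\beta_k(1+\sigma_k^{-\alpha})=\alpha h_k(1+O(h_k))$, and that $b_k=(1+\eta)h_k(1+O(h_k))$. Also $e_k+v_k\le1+\beta_k/\alpha$, which gives $b_k'\le b_k$. For $h_0\le1$ small enough, therefore,
$$(1+\eta/2)h_k\le b_k\le\tfrac12,\qquad 0\le b_k'\le b_k,\qquad s_k^\alpha\le Ch_k\sigma_k^\alpha. \tag{A.1}$$

Put $\Pi_{j,k}=\prod_{i=j}^{k-1}(1-b_i)\le(\sigma_k/\sigma_j)^{1+\eta/2}$, and define
$$\mathcal N_{j,k}=\sum_{i=j}^{k-1}\Pi_{i+1,k}s_i\xi_i,\qquad \mathcal N_{-1,k}=\Pi_{0,k}Y_0+\mathcal N_{0,k}.$$
The scale of $Y_0$ is at most $2\sigma_0$, and $\sum_{i<k}h_i(\sigma_k/\sigma_{i+1})^{\alpha\eta/2}\le C$. So each $\mathcal N_{j,k}$ is symmetric stable with scale at most $C\sigma_k$.

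For the target $\pi^w$, the denoiser takes values in $[0,1]$ and satisfies
$$\frac{m_\sigma(x)}{1-m_\sigma(x)}\asymp w\Big(\frac{\sigma+|x|}{\sigma+|x-1|}\Big)^{1+\alpha}. \tag{A.2}$$

### A.2 Arrivals near the rare mode

Set
$$\vartheta=\frac1{2+\alpha}-\frac14\in\Big(0,\frac1{12}\Big),\qquad \sigma_*^\alpha=w^{1-\vartheta},\qquad \rho=C_1w^{1/(2+\alpha)}.$$
By (A.2), for $C_1$ large, $m_\sigma(x)\le Cw\rho^{-1-\alpha}\le\rho$ whenever $|x-1|>\rho$.

Call $k$ a *visit* if $|Y_k-1|\le\rho$. Call an index $k$ *fresh* if no visit $j<k$ has $\sigma_j<e^3\sigma_k$.

Let $k$ be fresh, and let $j$ be the last visit before $k$. Since $\sum_i\Pi_{i+1,k}b_i\le1$,
$$Y_k=\Pi_{j+1,k}\big((1-b_j)Y_j+b_j'm_{\sigma_j}(Y_j)\big)+\mathcal N_{j,k}+\mathcal E,\qquad 0\le\mathcal E\le\rho .$$
The first term is a function of $Y_j$ and lies in $[0,e^{-2}(1+\rho)]\subset[0,1/6]$. The variable $\mathcal N_{j,k}$ is independent of $Y_j$. If there is no earlier visit, the same holds with $j=-1$ and no first term.

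For $k$ to be a visit, $\mathcal N_{j,k}$ must fall in an interval of length $3\rho$ that is determined by $Y_j$ and contained in $[1/2,\infty)$. For $Y_k>1/3$, it must exceed $1/8$. A union bound over $j$ gives
$$\mathbb P(k\text{ is a fresh visit})\le CN\sigma_k^\alpha\rho,\qquad \mathbb P(N\text{ is fresh},\,Y_N>1/3)\le CN\sigma_N^\alpha .$$
In particular, a fresh visit at some level $\sigma_k\le\sigma_*$ has probability at most $CN^2\sigma_*^\alpha\rho\le CN^2w^{5/4}$.

If $N$ is not fresh, trace the visits backward, each less than $3$ log-units above the next, until a fresh one is reached. If that visit has level above $\sigma_*$, the following event occurs:
$$\mathcal P:\ \text{every closed interval of length }3\text{ in }[3+\log\sigma_N,\ \log\sigma_*]\text{ contains }\log\sigma_k\text{ for some visit }k.$$
Thus $\widehat w\le CN^2w^{5/4}+\mathbb P(\mathcal P)$.

### A.3 Escape before the trap forms

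Put $r=\lceil2/\vartheta\rceil$, $T=4r+2$ and $H_0=(2r+1)(T+3)$.

**Claim.** *Suppose $j$ is a visit and $e^{-H_0}\sigma_*\le\sigma_j\le\sigma_*$. With conditional probability at least $1-Cw^{\vartheta/2}$, no visit $k$ has $\log(\sigma_j/\sigma_k)\in[T,T+3]$.*

The claim finishes the proof. Let $j_1$ be the first visit with level at most $\sigma_*$. Let $j_{l+1}$ be the first visit at least $T$ log-units below $j_l$. Since $\sigma_N/\sigma_*\to0$, on $\mathcal P$ the exceptional event of the claim occurs at each of $j_1,\dots,j_{2r}$. The strong Markov property gives $\mathbb P(\mathcal P)\le(Cw^{\vartheta/2})^{2r}\le Cw^2$.

*Proof of the claim.* We work in the window $0\le\log(\sigma_j/\sigma_k)\le T+3$, where $\sigma_k\asymp\sigma_*$. Put
$$D_k=1-Y_k,\qquad\Theta=w^{-\vartheta},\qquad\lambda=\sigma_*\Theta^{1/2}.$$
Note that $w\le\lambda$ and $\lambda\to0$ as $w\to0$.

*Step 1 (drift).* By (A.2), there is $c_0\in(0,1/2]$ such that
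$$1-m_{\sigma_k}(Y_k)\ge2c_0\min\{1,\Theta(\sigma_*+|D_k|)\}.$$
Indeed, for $|D_k|\le1$ we use $(\sigma_*+|D_k|)^{1+\alpha}/w\ge\Theta(\sigma_*+|D_k|)$. For $|D_k|>1$, the odds in (A.2) are $O(w)$.

By (A.1), $D_{k+1}\ge(1-b_k)D_k+b_k(1-m_{\sigma_k}(Y_k))-s_k\xi_k$. Since $c_0\Theta\ge1$ for small $w$,
$$D_{k+1}+s_k\xi_k\ \ge\ \begin{cases}D_k+c_0h_k\min\{1,\Theta(\sigma_*+|D_k|)\},&D_k\le c_0,\\ c_0/2,&D_k>c_0.\end{cases} \tag{A.3}$$

*Step 2 (noise).* In the window, $\sum s_k^\alpha\le C\sigma_*^\alpha$. By Lévy's maximal inequality, all sums of consecutive terms $s_k\xi_k$ are bounded by $\lambda$ in absolute value, except with probability $C(\sigma_*/\lambda)^\alpha\le Cw^{\vartheta/2}$. We work on this event.

Summing (A.3) from the last index at which $D>c_0$, if there is one, gives $D_k\ge\min(D_i,c_0/2)-\lambda$ for $i\le k$. Since $c_0/2-\lambda>\rho$, it suffices to show that $D$ reaches $c_0/2$ within $T$ log-units.

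*Step 3 (escape).* Suppose it does not. Over those $T$ log-units, $\widetilde D_k=D_k+\sum_{i=j}^{k-1}s_i\xi_i$ is then nondecreasing, starts at or above $-\rho$, and stays within $\lambda$ of $D_k$.

Split the steps into $2r+1$ consecutive stretches of log-length between $1$ and $2$. No stretch can raise $\widetilde D$ by $c_0$, as $D$ would then reach $c_0/2$. By (A.3), each stretch therefore raises $\widetilde D$ by at least $c_0\Theta(\sigma_*+\min|D|)$, the minimum being over the stretch. For small $w$ this has three consequences.

- A stretch that ends at $-u\le-2\lambda$ started at or below $-\Theta^{1/2}u$.
- Every stretch raises $\widetilde D$ by at least $4\lambda$.
- A stretch that starts at $u\ge2\lambda$ ends at or above $\Theta^{1/2}u$.

Now $\lambda\Theta^{r/2}\ge1$. Hence $\widetilde D>-2\lambda$ after $r$ stretches, $\widetilde D\ge2\lambda$ after one more, and $\widetilde D\ge2$ after another $r$. This contradicts $D<c_0/2$. ∎

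## B Proofs for Section 3: The Killed Flow

### B.1 The latent scale

We use the following classical facts (Zolotarev, 1986). The density $f_S$ of $S$ is smooth on $\mathbb R$, positive on $(0,\infty)$, and unimodal. It equals $s^{-1-\alpha/2}\mathcal G(s^{-\alpha/2})$ for an entire function $\mathcal G$ with $\mathcal G(0)>0$. Finally, $\mathbb ES^{-q}=\Gamma(1+2q/\alpha)/\Gamma(1+q)$ for $q\ge0$.

With $s=e^{2a}/2$, we have $f(a)=2sf_S(s)$. Below the mode of $S$, $f'\ge0$ and $F\le sf_S(s)=f/2$. As $a\to\infty$, $f(a)\sim ce^{-\alpha a}$ and $f'/f\to-\alpha$. In particular, $f'\in L^1$, and there is an integer $m_0=m_0(\alpha)\ge1$ such that
$$a\mapsto e^{m_0a}f(a)\ \text{is nondecreasing.} \tag{B.1}$$

The ratio $f/F$ is at least $2$ near $-\infty$, is positive everywhere, and tends to $0$ at $+\infty$. So $a_\kappa$ exists, $f>\kappa F$ to its left, and $a_\kappa\to\infty$ as $\kappa\to0$. Choose $\kappa_0\le1/4$ so that, for $\kappa\le\kappa_0$, we have $a_\kappa\ge0$ and $-2\le f'/f\le0$ on $[a_\kappa,\infty)$.

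Then $0\le\chi\le1$ and $0\le g\le3$. The inequalities $\kappa F(0)\le f(a_\kappa)\le Ce^{-\alpha a_\kappa}$ give $e^{a_\kappa}\le C\kappa^{-1/\alpha}$. The function $\chi f$ is absolutely continuous, with
$$(\chi f)'=f'+(g-\kappa)f\quad\text{a.e.} \tag{B.2}$$

**Lemma 8 (Uniform posterior bound).** *Let $W=e^{-2A}$, $Q=\|G\|^2=W\|Z\|^2$ and $\mathcal H=1+Q/d+dW/d_\alpha^2$. Then*
$$\mathbb E[e^{c\mathcal H}\mid Z=z]\le C\qquad\text{for all }z\in\mathbb R^d.$$
*Moreover, $\|\nabla\log\varphi\|\le Cd_\alpha$, and $\varphi_{\lambda\sigma}\le\lambda^{m_0}\varphi_\sigma$ for $\lambda\ge1$.*

*Proof.* Given $Z=z$, the density of $A$ is proportional to $\exp(-da-e^{-2a}\|z\|^2/2)f(a)$. For $z\ne0$, change variables to $q=e^{-2a}\|z\|^2$. The density of $Q$ is then proportional to
$$q^{(d+m_0)/2-1}e^{-q/2}\cdot e^{m_0a(q)}f(a(q)).$$
The last factor is nonincreasing in $q$ by (B.1). Hence $Q$ is stochastically dominated by $\chi^2_{d+m_0}$, and $\mathbb E[e^{cQ/d}\mid z]\le C$. For $z=0$ we have $Q=0$.

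The likelihood ratio $e^{-W\|z\|^2/2}$ is nonincreasing in $W$. Therefore
$$\mathbb E[W^j\mid z]\le\mathbb E[W^j\mid 0]=\mathbb EW^{d/2+j}/\mathbb EW^{d/2}.$$
The moment formula and $\Gamma(x+y)\le(x+y)^y\Gamma(x)$ give $\mathbb EW^{q+1}/\mathbb EW^q\le C(q+1)^{2/\alpha-1}$. Since $0<2/\alpha-1<1$,
$$\mathbb E[W^j\mid z]\le\prod_{i=1}^jC(d/2+i)^{2/\alpha-1}\le(Cd_\alpha^2/d)^j\,j!\,.$$
Summing the exponential series and applying Cauchy–Schwarz proves the first assertion.

Next, $\nabla\log\varphi(z)=-\mathbb E[Wz\mid z]$, and $W\|z\|=\sqrt{WQ}\le d_\alpha\mathcal H$. This proves the second.

Finally, let $\mathsf n_u$ be the density of $\mathcal N(0,e^{2u}I_d)$. Then $\varphi_\sigma=\int\mathsf n_u\,f(u-\log\sigma)\,du$, and the last assertion follows from (B.1). ∎

### B.2 Proof of Theorem 3: Regularity

Fix $\pi$, $\sigma$ and $x$. Let $\mathbb E_x$ denote expectation under the posterior
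$$p_\sigma(x)^{-1}\,\mathsf n_{a+\log\sigma}(x-y)\,f(a)\,da\,\pi(dy),$$
with $Z=(x-y)/\sigma$. This is a mixture over $y$ of the conditional laws in Lemma 8. Hence $\mathbb E_xe^{c\mathcal H}\le C$, *whatever $\pi$, $\sigma$ and $x$ are*.

Replace $(\sigma,x)$ by $(\sigma e^{-\theta},x+\sigma\zeta)$. This multiplies the Gaussian density in the integrand by $e^\Xi$, where
$$\Xi=d\theta-\tfrac W2\Big(e^{2\theta}\sum_{l=1}^d(Z_l+\zeta_l)^2-\|Z\|^2\Big).$$
Consequently,
$$V_{\sigma e^{-\theta}}(x+\sigma\zeta)=\frac{\mathbb E_x[e^\theta(Z+\zeta)\chi(A)e^\Xi]}{\mathbb E_xe^\Xi},\qquad K_{\sigma e^{-\theta}}(x+\sigma\zeta)=\frac{\mathbb E_x[g(A)e^\Xi]}{\mathbb E_xe^\Xi}. \tag{B.3}$$

Now let $\theta\in\mathbb C$ and $\zeta\in\mathbb C^d$ satisfy $|\theta|<r_0/d$ and $\|\zeta\|<r_0/d_\alpha$, with $r_0\le1/4$. Then
$$|\Xi|\le d|\theta|+2|\theta|Q+2\sqrt{WQ}\,\|\zeta\|+W\|\zeta\|^2\le Cr_0\mathcal H .$$
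For $r_0$ small enough, depending only on $\alpha$,
$$\mathbb E_x|e^\Xi-1|\le Cr_0\,\mathbb E_x[\mathcal He^{Cr_0\mathcal H}]\le\tfrac12 .$$
Also $\|Z\|\chi(A)\le e^{a_\kappa}\sqrt Q\le C\kappa^{-1/\alpha}\sqrt{d\mathcal H}$.

By dominated convergence, both ratios in (B.3) are holomorphic on this domain. They are bounded there by $M=C\sqrt d\,\kappa^{-1/\alpha}$, where we take $M\ge\sqrt d$. Set $\Lambda=8Md_\alpha/r_0$. Cauchy's estimate in $\zeta$ gives the Lipschitz bounds.

Finally, $\zeta(\theta)=(x(\theta)-x)/\sigma$ solves an ODE whose right-hand side is holomorphic and bounded by $2M$ on the same domain. By Cauchy's existence theorem, the solution is holomorphic and remains in the domain for
$$|\theta|<\min\Big\{\frac{r_0}d,\frac{r_0}{2Md_\alpha}\Big\}=\frac4\Lambda .$$
Substituting it into (B.3) proves the last assertion. ∎

### B.3 Proof of Proposition 2: Matching marginals

We have $\partial_u\mathsf n_u(z)=-\operatorname{div}(z\,\mathsf n_u(z))$. Put $\ell=\log\sigma$. Using (B.2) and integrating by parts in $u$ gives, in the sense of distributions,
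$$\begin{aligned}\partial_\ell\varphi_\sigma&=-\int\mathsf n_u\,f'(u-\ell)\,du\\&=-\operatorname{div}\int z\,\mathsf n_u\,(\chi f)(u-\ell)\,du+\int\mathsf n_u\,\big((g-\kappa)f\big)(u-\ell)\,du .\end{aligned}$$
Convolving with $\pi$ gives (3.1). It holds classically, because $p$, $V$ and $K$ are smooth by Appendix B.2.

By Theorem 3, the flow is a global diffeomorphism. Equation (3.1) and Liouville's formula give
$$\frac{d}{d\theta}\log\big(p_{\sigma e^{-\theta}}(\Phi_\theta(x))\det\nabla\Phi_\theta(x)\big)=\kappa-K_{\sigma e^{-\theta}}(\Phi_\theta(x)).$$
Integrating in $\theta$ and changing variables yields (3.2). ∎

## C Proofs for Section 4: The Relative-Error Bound

### C.1 One step of the sampler

Note that $1/(8\Lambda)\le h\le1/(4\Lambda)\le1/4$. At level $\sigma=\sigma_i$, define the exact and numerical sub-Markov kernels
$$q_i(x,x')=e^{-I_{2h}(x)}\varphi_s(x'-\Phi_{2h}(x)),\qquad \widehat q_i(x,x')=e^{-\widehat I}\varphi_s(x'-T_{2h}(y)).$$
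By (3.2) and the choice of $s$,
$$p_{\sigma_i}q_i=e^{-2\kappa h}p_{\sigma_{i+1}}. \tag{C.1}$$
Let $x_j=\Phi_{\theta_j}(x)$, and measure the network error along the exact trajectory by
$$e_i(x)^2=\sum_j\omega_j\,\varepsilon_{\sigma_{ij}}(x_j)^2 .$$

**Lemma 9 (Pointwise kernel comparison).** *For all $x,x'\in\mathbb R^d$,*
$$\Big|\log\frac{\widehat q_i(x,x')}{q_i(x,x')}\Big|\le r_i(x):=\frac CJ\big(\mathcal B\,e_i(x)+\delta\big).$$

*Proof.* Gauss quadrature is exact up to degree $2n-1$. Hence, for any vectors $v_j$ and any $\theta\in[0,2h]$, Cauchy–Schwarz gives
$$\Big\|\int_0^\theta\sum_jP_jv_j\Big\|\le2h\Big(\sum_j\omega_j\|v_j\|^2\Big)^{1/2}. \tag{C.2}$$

Suppose $u$ is holomorphic and bounded by $M'$ on $|\theta|<16h$. Its Taylor polynomial of degree $n-1$ is within $M'2^{-n}$ of $u$ on $[0,2h]$, and interpolation reproduces that polynomial. By (C.2),
$$\Big\|\int_0^\theta\Big(u-\sum_jP_j\,u(\theta_j)\Big)\Big\|\le4hM'2^{-n}. \tag{C.3}$$

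Put $\bar e=e_i(x)+M2^{-n}$. Theorem 3, (C.2) and (C.3) give
$$\|T_\theta(x_1,\dots,x_n)-\Phi_\theta(x)\|\le Ch\sigma\bar e .$$
By (C.2) and Assumption 1, $T_\theta$ is Lipschitz for the norm $\max_j\|y_j\|$, with constant $2h\Lambda\le1/2$. The initial error satisfies $\max_j\|x-x_j\|\le2h\sigma M$. After $n$ iterations, therefore,
$$\max_j\|y_j-x_j\|\le Ch\sigma\bar e,\qquad\|T_{2h}(y)-\Phi_{2h}(x)\|\le Ch\sigma\bar e .$$
Applying (C.3) to the killing rate gives
$$|\widehat I-I_{2h}(x)|\le2h\Big(\frac{2\Lambda}\sigma\max_j\|y_j-x_j\|+e_i(x)\Big)+4hM2^{-n}\le Ch\bar e .$$

By Lemma 8, $\log\varphi_s$ is $(Cd_\alpha/s)$-Lipschitz, and $s\ge c\sigma h^{1/\alpha}$. So the log-ratio of the kernels is at most $Cd_\alpha h^{1-1/\alpha}\bar e\le C\mathcal B\bar e/J$. It remains to use $\mathcal BM2^{-n}\le\delta$. ∎

### C.2 Proof of Theorem 4

A run uses at most $Jn(n+2)$ evaluations, which gives the bound on $N$.

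*Step 1 (initialization).* Write $\varphi_*=\varphi_{\sigma_{\max}}$ and $p_*=p_{\sigma_{\max}}$. For $\|y\|\le R$, Lemma 8 gives
$$\Big|\log\frac{\varphi_*(x-y)}{\varphi_*(x)}\Big|\le\frac{Cd_\alpha R}{\sigma_{\max}}\le C\delta .$$
Hence, for every target,
$$\varphi_*\le e^{C\delta}p_*,\qquad\|\varphi_*-p_*\|_1\le C\delta. \tag{C.4}$$
Under (4.1), the part of $\pi$ outside the ball contributes at most $\delta\,\varphi_R*\varphi_*\le2^{m_0}\delta\,\varphi_*$, again by Lemma 8. In that case also
$$p_*\le e^{C\delta}\varphi_*. \tag{C.5}$$

Let $\widehat\mu=\varphi_*\widehat q_0\cdots\widehat q_{J-1}$. Its mass $\widehat{\mathfrak s}$ is the survival probability, and $\mu=\widehat\mu/\widehat{\mathfrak s}$. By (C.1),
$$p_*q_0\cdots q_{J-1}=\mathfrak s\,p,\qquad \mathfrak s=e^{-2\kappa_0}\ge3/5 .$$

*Step 2 (uniform errors).* Let $\Delta=\delta+\mathcal B\,\mathrm{err}_\infty$. By Lemma 9, the products of the exact and numerical kernels differ by a factor at most $e^{C\Delta}$ along every path. With (C.4), this gives
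$$\widehat\mu\le e^{C\Delta}\mathfrak s\,p,\qquad e^{-C\Delta}(\mathfrak s-C\delta)\le\widehat{\mathfrak s}\le e^{C\Delta}\mathfrak s .$$
Under (C.5), we also have $\widehat\mu\ge e^{-C\Delta}\mathfrak s\,p$. Dividing by $\widehat{\mathfrak s}$ proves both pointwise bounds.

*Step 3 (total variation).* Since $K\le3$, (3.2) shows that $(\Phi_{\theta_j})_\#p_{\sigma_i}\le e^{6h}p_{\sigma_{ij}}$. Therefore
$$\frac1J\sum_i\|e_i\|_{L^2(p_{\sigma_i})}\le C\,\mathrm{err}_2. \tag{C.6}$$
The kernels are sub-Markov, so Lemma 9 gives $\|\widehat q_i(x,\cdot)-q_i(x,\cdot)\|_1\le2r_i(x)$. Replace the exact kernels by the numerical ones one at a time, and use $p_*q_0\cdots q_{i-1}\le p_{\sigma_i}$. This yields
$$\|\widehat\mu-\mathfrak s\,p\|_1\le\|\varphi_*-p_*\|_1+2\sum_i\int r_i\,p_{\sigma_i}\le C(\delta+\mathcal B\,\mathrm{err}_2). \tag{C.7}$$
The bounds on the survival probability and on the total variation follow.

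*Step 4 (individual events).* Let $(Y_0,\dots,Y_J)$ be the exact chain started from $p_*$ and conditioned to survive. Then $Y_J\sim p$, and the law of $Y_i$ is at most $p_{\sigma_i}/\mathfrak s$. By (C.6), the variable $\mathcal R=(C\mathcal B/J)\sum_ie_i(Y_i)$ satisfies $\|\mathcal R\|_{L^2}\le C\mathcal B\,\mathrm{err}_2$.

Lemma 9, (C.5) and Jensen's inequality give
$$\widehat\mu(E)\ge e^{-C\delta}\mathfrak s\,\mathbb E[\mathbf 1_{Y_J\in E}\,e^{-\mathcal R}]\ge e^{-C\delta}\mathfrak s\,p(E)\,e^{-\mathbb E[\mathcal R\mid Y_J\in E]} .$$
By Cauchy–Schwarz, $\mathbb E[\mathcal R\mid Y_J\in E]\le\|\mathcal R\|_{L^2}/\sqrt{p(E)}$. By (C.7), $\widehat{\mathfrak s}\le\mathfrak s\,e^{C(\delta+\mathcal B\,\mathrm{err}_2)}$. Dividing completes the proof. ∎

### C.3 Proof of Corollary 5

Here $C_\pi$ denotes constants depending on $(\pi,d,\alpha)$. On $\|x\|>R$ we have $\varphi_R(x)\ge R^\alpha\|x\|^{-d-\alpha}/C_\pi$. So (4.1) holds once $R^\alpha\ge C_\pi/\delta$. By Theorem 4, it remains to compare $p_\sigma$ with $\pi$.

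Let $\varpi$ be the modulus of continuity of $\log\pi$. For $r,\sigma\le1$ and $\|z\|>r$,
$$\varphi_\sigma(z)\le\varrho\,\varphi(z),\qquad\varrho=C_\pi\sigma^\alpha r^{-d-\alpha}.$$
Also $\varphi*\pi\le C_\pi\,\varphi*\varphi\le C_\pi\pi$. Splitting the convolution $\pi*\varphi_\sigma$ at $\|z\|=r$ gives
$$(1-\varrho)e^{-\varpi(r)}\le p_\sigma/\pi\le e^{\varpi(r)}+C_\pi\varrho .$$
Choose first $r$ and then $\sigma=\sigma_{\min}$ small, and apply Theorem 4 with a small multiple of $\delta$. If $\log\pi$ is Lipschitz, then $r$, $\sigma_{\min}$ and $1/\sigma_{\max}$ can be taken polynomial in $\delta$. Hence $L=O(\log(1/\delta))$. ∎

### C.4 Linear dependence on the dimension

Replace $Z$ by $Z+G'$, with $G'$ an independent standard Gaussian, so that $e^{2A}=2S+1$. For $a>0$ we then have $f(a)=(2s+1)f_S(s)$ with $s=(e^{2a}-1)/2$. Appendix B.1 applies unchanged, with $a=0$ in place of $a=-\infty$.

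Now $W\le1$, so Lemma 8 and Appendix B.2 hold with $\sqrt d$ in place of $d_\alpha$. Thus $\Lambda=Cd\,\kappa^{-1/\alpha}$.

In the re-noising step, add a further Gaussian of variance $\sigma^2(e^{-2h}-e^{-4h})$ per coordinate. Convolution does not increase the Lipschitz constant of $\log\varphi_s$, so Lemma 9 still holds. Start each run from $\sigma_{\max}(Z+G')$. Inequalities (C.4) and (C.5) are preserved when both sides are convolved with a Gaussian.

Theorem 4 therefore holds with $p$ equal to the law of $X_0+\sigma_{\min}(Z+G')$, and with $N=O(d\,L^{1+1/\alpha}\log^2(dL/\delta))$.

## D Proofs for Section 5: Brownian Dynamics

### D.1 Proof of Proposition 6

Fix $\sigma\le1$. Let $\Psi$ be the flow of $v$ in the time $\log\sigma$, from level $\sigma$ to level $1$. It is a homeomorphism of $\mathbb R^d$. Along the flow, the derivative of $\log p$ is $c_\sigma-\operatorname{div}v_\sigma$, which is bounded by $b=(d+1)\Lambda$. Hence
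$$\sigma^b\le p_1(\Psi(x))/p_\sigma(x)\le\sigma^{-b}.$$
In particular, $p_1(\Psi(\pm u))\ge\sigma^b\psi(0)/2$.

If $p_1(x)\ge t$, then $\psi(x-u')\ge t$ for some $u'\in\{\pm u\}$, and so $p_1\ge t/2$ on the segment $[x,u']$. Also $p_1\ge\psi(u)/2$ on $[-u,u]$. Thus $\Psi(-u)$ and $\Psi(u)$ are joined by a path on which $p_1\ge\sigma^b\psi(u)/4$.

The preimage of this path joins $-u$ to $u$, so it meets the hyperplane $u^\perp$. On that hyperplane, $p_\sigma\le\sigma^{-d}\psi(u/\sigma)$. Therefore $\sigma^{-d}\psi(u/\sigma)\ge\sigma^{2b}\psi(u)/4$. Take $\sigma=1/r$. ∎

### D.2 Proof of Proposition 7

Put $u_k=\sigma_k^{-2}$, $\Delta_k=u_{k+1}-u_k$, $O_k=u_kY_k$ and $H=\log((1-w)/w)$. For a standard Brownian motion $\mathsf W$, DDPM can be written as
$$O_k=\mathsf W_{u_k}+\sum_{i<k}\Delta_im_i,\qquad m_k=\big(1+e^{H+u_k/2-O_k}\big)^{-1}.$$

*Proof of (i).* Take $u_0=1/4$ and $\Delta_k=hu_k$ with $h\le1$. Let $\mathbb Q$ be the law of $(O_k)$ under DDPM. Let $\mathbb P$ be the law of $(u_kX_0+\mathsf W_{u_k})$ with $X_0\sim\pi^w$, and let $\mathbb P_1$ be its conditional law given $X_0=1$. Since $d\mathbb P_1/d\mathbb P=m_N/w$, Jensen's inequality gives
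$$\mathbb E_{\mathbb Q}m_N=w\,\mathbb E_{\mathbb P_1}\frac{d\mathbb Q}{d\mathbb P}\ge w\exp\Big(-\mathbb E_{\mathbb P_1}\log\frac{d\mathbb P}{d\mathbb Q}\Big).$$

Given the past, the $k$-th increment is Gaussian with variance $\Delta_k$ under $\mathbb Q$ and $\mathbb P_1$, with means $m_k\Delta_k$ and $\Delta_k$. Under $\mathbb P$ it is a mixture of such Gaussians with mean $X\Delta_k$, where $X\sim\mathrm{Bernoulli}(m_k)$. A Gaussian integral and Hoeffding's lemma bound the conditional $\mathbb P_1$-mean of the one-step likelihood ratio by
$$\mathbb E_Xe^{\Delta_k(1-m_k)(X-m_k)}\le e^{\Delta_k^2(1-m_k)^2/8}.$$
For the initial law, the corresponding mean is $1-w+we^{u_0}\le e^{u_0}$.

Next, $(1-m_k)^2\le\min\{1,((1-m_k)/m_k)^{1/2}\}$, so $\mathbb E_{\mathbb P_1}(1-m_k)^2\le\min\{1,e^{H/2-u_k/8}\}$. A second application of Jensen's inequality gives
$$\mathbb E_{\mathbb P_1}\log\frac{d\mathbb P}{d\mathbb Q}\le\frac14+\frac h8\int_0^\infty u\min\{1,e^{H/2-u/16}\}\,du\le\frac14+ChH^2 .$$
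This is at most $1/2$ when $h\le c/H^2$.

On $\{Y_N\le1/3\}$ we have $m_N\le2we^{-u_N/6}$. Therefore $\widehat w\ge w(e^{-1/2}-2e^{-25/6})\ge w/2$. The number of steps is $O(H^2\log(1/\sigma_N))$.

*Proof of (ii).* Put $u=u_N$. Choose $H'$ so that $2H'\in[u/40,u/20]$ lies at distance at least $u/(80(N+2))$ from every $u_k$. Define $w$ by $H=H'+1+\log u$.

Suppose $\mathsf W_{u_k}\le u_k/2+H'$ for all $k<N$. By induction, $m_k\le1/u$ for all $k<N$, and so $O_N\le\mathsf W_u+1$. Gaussian tail bounds now give
$$\widehat w\le\sum_{k<N}e^{-H'-(u_k-2H')^2/(8u_k)}+e^{-(u/3-1)^2/(2u)}\le Ce^{-H'}\big(Ne^{-cu/N^2}+e^{-cu}\big).$$
Since $w\ge e^{-H'}/(2eu)$, we obtain $\widehat w\le w/u$ whenever $u$ is large and $N\le c'\sqrt{u/\log u}$, for a small enough constant $c'$. ∎
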